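# The best constant for quantum randomized approximation schemes at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a circuit outputs a nonnegative random variable whose standard deviation is at most $c$ times its mean. A quantum computer that runs the circuit forwards and backwards can estimate the mean to relative error $\epsilon\le c$, with failure probability $\delta$, in $O((c/\epsilon)\ln\delta^{-1})$ calls. This work determines, for every fixed $\epsilon\in(0,1)$ and $c>0$, the best constant in front of $\ln\delta^{-1}$ in the expected number of calls as $\delta\to0$. The constant is given by an extremal problem for polynomials.

This follows from a quantum counterpart of the sequential bound of Wald and Chernoff. For any fixed problem about a distribution on a finite set, with finitely many answers and mildly regular error sets, the polynomial method gives the expected cost as $\delta\to0$ exactly, including the constant.

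A second scheme has a fixed budget and learns a distribution on $K$ points in Hellinger distance. Its leading constant is optimal at high confidence and precision, provided that one call may run the circuit in a superposition of the two directions.

## 1 Introduction

Approximation algorithms for volumes, permanents and partition functions usually end with the same subroutine. A random variable $X\ge0$ is available whose mean $\mu>0$ is the answer, and whose standard deviation satisfies $\sigma\le c\mu$ for a known $c$. An *$(\epsilon,\delta)$-randomized approximation scheme* (ras) returns $\hat\mu$ with
$$\mathbb P(|\hat\mu-\mu|>\epsilon\mu)\le\delta .$$
Its cost is the expected number of draws. Throughout, $L=\ln\delta^{-1}$.

Huber [12] asked for the least constant in front of $(c/\epsilon)^2L$. He lowered it from 19.35 to 6.96 by perturbing block averages with uniform noise. For small $\epsilon$ and $\delta$ the answer is now known to be 2 [7, 13, 17].

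The program that generates $X$ can also be run on a quantum computer. Let $\mathcal X$ be a set of $K\ge2$ values and $\Delta$ the simplex of laws on it. A *source* for $p\in\Delta$ is a unitary $U$ on $\mathbb C^{\mathcal X}\otimes\mathcal G$ with
$$U|0\rangle=\sum_x\sqrt{p_x}\,|x\rangle|g_x\rangle .$$
The unit vectors $g_x$, called the garbage, are unknown. A *call* applies controlled $U$ or controlled $U^{-1}$. All other operations, including measurements, are free, and the number of calls $T$ may be random. A *two-way call* applies $U$, $U^{-1}$ or the identity according to a control register. It can be made from two calls.

Building on [20, 11], Kothari and O'Donnell [16] achieved error $\sigma/n$ with $O(nL)$ calls, and this order is optimal [11]. Explicit constants have since been certified [24]. For the related problem of estimating one phase, the order in $\delta$ and the best windows are known [19, 14].

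Classically, the constant for a general problem is governed by the Kullback–Leibler divergence to the set of laws where the answer is wrong [8]. This work finds the quantity that replaces it. Let $\mathcal F_d$ be the set of polynomials of degree at most $d$ that map $\Delta$ into $[0,1]$, and write $\|f\|_E=\sup_E|f|$. With the convention $0\cdot\infty=0$, define
$$\Lambda(p,E)=\sup_{d\ge1}\ \sup_{f\in\mathcal F_d}\ \frac{f(p)\ln(1/\|f\|_E)-\ln2}{d}.\tag{1}$$
If $f$ were restricted to acceptance probabilities of classical tests with $d$ draws, (1) would equal $\inf_{q\in E}\mathrm{KL}(p\|q)$ for closed $E$.

A *problem* consists of a compact promise set $\mathcal P\subseteq\Delta$ and a set of answers. Each answer $m$ comes with the set $E_m\subseteq\mathcal P$ of laws for which it is wrong. Put
$$\Lambda^*(p)=\sup_m\Lambda(p,E_m).$$
An algorithm is *$\delta$-correct* if, on every source with $p\in\mathcal P$, it stops almost surely and is wrong with probability at most $\delta$. Let $T_\delta(p)$ be the supremum of its $\mathbb E[T]$ over sources for $p$. Call $E\subseteq\Delta$ *regular* if it is semialgebraic and lies in the closure of its interior, taken in the affine hull of $\Delta$.

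**Theorem 1.** *Fix a problem and let $\delta\to0$.*

*(a) If $\Lambda^*>0$ on $\mathcal P$, there are $\delta$-correct algorithms such that*
$$\limsup\frac{T_\delta(p)}{L}\le\frac1{\Lambda^*(p)}\ \text{ for all }p\in\mathcal P,\qquad \limsup\ \sup_{p\in\mathcal P}\frac{T_\delta(p)}{L}\le\frac1{\inf_{\mathcal P}\Lambda^*}.$$

*(b) If there are finitely many answers and each $E_m$ is regular, then all $\delta$-correct algorithms satisfy $\liminf T_\delta(p)/L\ge1/\Lambda^*(p)$ for every $p\in\mathcal P$. This holds even with two-way calls.*

Part (b) is a sharp form of the polynomial method [5]. The main content is part (a), since polynomials do not in general yield algorithms of comparable cost [2, 4]. They do in one variable, by quantum signal processing [10], which corresponds to $K=2$.

For the ras with values in a finite set $\mathcal X\subset(0,\infty)$, the problem is
$$\mathcal P=\{q:\sigma_q\le c\mu_q\},\qquad E_m=\{q\in\mathcal P:|m-\mu_q|>\epsilon\mu_q\}\quad(m\in\mathbb R).$$
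Let $\Lambda_{\epsilon,c}$ be the infimum of $\Lambda^*(p)$ over all such $\mathcal X$ and all $p\in\mathcal P$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $c>0$. Consider all sources of nonnegative random variables with $\mu>0$ and $\sigma\le c\mu$, with no bound on the finite number of values or on their size. The least worst-case expected number of calls of an $(\epsilon,\delta)$-ras is*
$$(\Lambda_{\epsilon,c}^{-1}+o(1))\ln\delta^{-1}\qquad(\delta\to0).$$
*Moreover $\Lambda_{\epsilon,c}\ge\arctan(\epsilon/c)$, and $\Lambda_{\epsilon,c}\sim\epsilon/c$ as $\epsilon\to0$ with $c$ fixed.*

The last result is not asymptotic, and its number of calls is not random.

**Theorem 3.** *Let $r\in(0,1]$ and $\delta\in(0,1)$. There is an algorithm that always makes at most*
$$(1+O(\sqrt r))\,\frac{L+O(K\ln(2+L/K))}{2r}$$
*two-way calls and returns $\hat a\in\mathbb R^K$ with $\mathbb P(|\hat a-\sqrt p\,|>r)\le\delta$. The norm is Euclidean and the implied constants are absolute.*

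*Hence, for $n\ge1$, the mean of a variable with $K$ possible values can be estimated within $\sigma/n$, with $\sigma$ unknown and failure probability $\delta$, by $(1+O(n^{-1/2}))\,n\,(L+O(K\ln(2+L/K)))$ two-way calls.*

Several ingredients are borrowed. Guessing and then confirming is the scheme of Yamamoto and Itoh [26]. Linear combinations of circuits are from [9]. Reusing a stock of states as a reference is in the spirit of catalytic coherence [1]. Theorem 3 uses Jordan's gradient method [15] and Hamiltonian simulation [18, 6]. Van Apeldoorn [3] earlier learned $p$ in $\ell_1$ with $K/r$ calls, up to constant and logarithmic factors.

## 2 Estimating a property of $p$

### 2.1 Polynomials

**Lemma 1.** *Consider a $\delta$-correct algorithm, possibly with two-way calls. There is a random choice of source for each $p$ such that the probability of answering $m$ within $d$ calls is a polynomial $f\in\mathcal F_d$ with $\|f\|_{E_m}\le\delta$.*

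*Proof.* Let $\Gamma_x$ be the anticommuting Hermitian unitaries on $K$ qubits given by the Jordan–Wigner construction. The vectors $\Gamma_x|0\rangle$ are orthonormal, so a fixed unitary $V$ sends $|0\rangle\otimes\Gamma_x|0\rangle$ to $|x\rangle|0\rangle$. For a real unit vector $a$,
$$U_a=V\Big(I\otimes\sum_xa_x\Gamma_x\Big)$$
is a source for the law $p_x=a_x^2$.

Both $U_a$ and $U_a^{-1}$ are linear in $a$. So the probability in question is a polynomial of degree at most $2d$ in $a$. Averaging over the signs of the $a_x$ makes it a polynomial of degree at most $d$ in $p$. ∎

**Fact 1** (Pawłucki and Pleśniak [22]). *If $E$ is regular and nonempty, there are $C,s>0$ such that $|f(q)|\le\|f\|_E\exp(C\operatorname{dist}(q,E)^s\deg f)$ for all polynomials $f$ and all $q\in\Delta$.*

**Lemma 2.** *Let $E$ be regular and $d_n\to\infty$. Suppose $f_n\in\mathcal F_{d_n}$ satisfy $f_n(p)\ge\alpha>0$ and $\|f_n\|_E\le e^{-\lambda d_n}$. Then $\Lambda(p,E)\ge\lambda$.*

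*Proof.* Assume $E$ is nonempty, since otherwise $\Lambda=\infty$. Let $k_n=\lceil\sqrt{d_n}\rceil$ and
$$g_n(q)=f_n(q)(1-|q-p|^2/2)^{k_n}.$$
Let $p_n$ maximize $g_n$ on $\Delta$. Then $g_n(p_n)\ge\alpha$, which forces $p_n\to p$. So there are $t_n\in[0,1]$ tending to 0 with $p_n\ge(1-t_n)p$ in every coordinate.

The affine map $A_n(q)=p_n+(1-t_n)(q-p)$ sends $\Delta$ into $\Delta$ and tends uniformly to the identity. The polynomial $h_n=g_n\circ A_n/g_n(p_n)$ lies in $\mathcal F_{d_n+2k_n}$ and has $h_n(p)=1$. By Fact 1, $\|h_n\|_E\le\alpha^{-1}e^{-(\lambda-o(1))d_n}$. Insert $h_n$ in (1). ∎

*Proof of Theorem 1(b).* Let $\lambda>\Lambda^*(p)$ and $d=\lfloor L/\lambda\rfloor$, and use the sources of Lemma 1. By Lemma 2, the probability of giving any particular answer within $d$ calls tends to 0. There are finitely many answers, so $\mathbb P(T\le d)\to0$. Hence $T_\delta(p)\ge(1-o(1))L/\lambda$. ∎

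### 2.2 The new estimate

The algorithm guesses the answer from a few ordinary draws and spends nearly all its calls confirming the guess. The next lemma, proved in Section 3, supplies the confirmation.

**Lemma 3.** *Let $0<\lambda<\Lambda(p_0,E)$. There is a $\rho>0$, and for each small $\delta$ a test, with the following properties.*

1. *On every source it makes at most $L/\lambda$ calls on average.*
2. *If $p\in E$, it accepts with probability at most $\delta$.*
3. *If $|p-p_0|\le\rho$, it accepts with probability $1-o(1)$, uniformly as $\delta\to0$.*

*Proof of Theorem 1(a).* Let $\lambda(\cdot)$ be continuous on $\mathcal P$ with $0<\lambda(\cdot)<\Lambda^*$. For each $p_0\in\mathcal P$, choose an answer $m$ and a rate $\lambda_0$ with $\lambda(p_0)<\lambda_0<\Lambda(p_0,E_m)$. Apply Lemma 3 with this rate, and shrink $\rho$ so that $\lambda(\cdot)\le\lambda_0$ within distance $\rho$ of $p_0$. Finitely many of the balls of radius $\rho/3$ cover $\mathcal P$. Index their data as $p_i,\rho_i,m_i$.

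Repeat the following round until it produces an answer.

1. Take $\lceil\sqrt L\rceil$ draws.
2. Choose an $i$, if there is one, such that their frequency vector is within $2\rho_i/3$ of $p_i$.
3. Run test $i$ with error $\delta/2$. If it accepts, answer $m_i$.

With probability $1-o(1)$, the frequency vector is within $\min_i\rho_i/3$ of $p$. In that case some $i$ is chosen and $|p-p_i|\le\rho_i$. The test then costs at most $\ln(2/\delta)/\lambda(p)$ on average and accepts with probability $1-o(1)$. In every case the test costs $O(L)$ on average.

The rounds are independent, and their expected number is $1+o(1)$. So the failure probability is at most $(1+o(1))\delta/2\le\delta$. By Wald's identity, $T_\delta(p)\le(1+o(1))L/\lambda(p)$ uniformly in $p$.

By (1), $\Lambda^*$ is lower semicontinuous. It is therefore the increasing limit of a sequence $\lambda_j(\cdot)$ of functions as above, and compactness gives $\min\lambda_j\to\inf\Lambda^*$. Let $j$ grow slowly enough as $\delta\to0$. ∎

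## 3 Proof of Lemma 3

The proof has four steps.

1. Express any polynomial of degree $k$ through $k$ reflections, losing only a factor polynomial in $k$ (Lemma 4).
2. Evaluate this expression despite the garbage, using a reusable stock of measured draws (Lemma 5).
3. Replace the polynomial from (1) by one that is exponentially close to a cheap classical test. The loss in step 1 then affects only the difference.
4. Smooth the source with a little uniform noise so that the stock can always be collected. The noise is undone exactly inside the polynomial.

For a unit vector $z\in\mathbb C^K$, let $R_z=2zz^*-I$. Give the unit sphere its uniform probability measure.

**Fact 2** ([23, Chapter 12]). *Let $H_j$ be the space of harmonic polynomials that are homogeneous of degree $j$ in $z$ and of degree $j$ in $\bar z$, restricted to the sphere. These spaces are mutually orthogonal, and each is irreducible under the unitary group. A polynomial of bidegree $(i,i)$ restricts to an element of $H_0\oplus\dots\oplus H_i$.*

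Write $D_j=\dim H_j\le(j+1)^{2(K-1)}$. The reproducing kernel of $H_j$ equals $D_j$ on the diagonal, so $\|h\|_\infty^2\le D_j\|h\|_2^2$ for $h\in H_j$.

The basis of $(\mathbb C^K)^{\otimes j}$ is indexed by words. The *type* of a word records how often each letter occurs.

**Lemma 4.** *Let $F$ be a polynomial of degree at most $k$. Then for all $p\in\Delta$,*
$$F(p)=\sum_is_i\,\langle u_i,R_{\sqrt p}^{\otimes j_i}v_i\rangle .$$
*Here the sum is finite, $j_i\le k$, $s_i\ge0$ and $\sum_is_i\le(k+1)^{3K}\|F\|_\Delta$. For each $i$, the unit vectors $u_i,v_i$ are supported on words of one common type.*

*Proof.* Put $\Phi(z)=F(|z_1|^2,\dots,|z_K|^2)$, which lies in $H_0\oplus\dots\oplus H_k$. For an orthonormal pair $u,v\in\mathbb C^K$, let
$$h(z)=\langle u,R_zv\rangle^j=(2\langle u,z\rangle\langle z,v\rangle)^j .$$
This function lies in $H_j$ and has $\|h\|_\infty=1$, so $\|h\|_2\ge D_j^{-1/2}$.

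Average over a uniformly random pair $(u,v)$. By Schur's lemma, the component of $\Phi$ in $H_j$ is $D_j\|h\|_2^{-2}\,\mathbb E[\langle h,\Phi\rangle h]$. Since $h(z)=\operatorname{tr}((vu^*)^{\otimes j}R_z^{\otimes j})$, it follows that
$$\Phi(z)=\sum_{j\le k}\operatorname{tr}(M_jR_z^{\otimes j}),$$
where $M_j$ has trace norm at most $D_j^{3/2}\|F\|_\Delta$.

Now $\Phi(Vz)=\Phi(z)$ for every diagonal unitary $V$. So $M_j$ may be averaged under conjugation by $V^{\otimes j}$. This makes it block diagonal by type and does not increase its trace norm. Take the singular value decomposition of each block. ∎

Let $e_x=|x\rangle|g_x\rangle$. Measuring the value register of $U|0\rangle$ produces $e_x$ with probability $p_x$. A *stock of size $k$* consists of $k$ registers in state $e_x$ for every $x$.

Consider a circuit that starts from the stock and from ancillas in state $|0\rangle$. Say that it has *amplitude* $F(p)$ if the part of its output with all ancillas in $|0\rangle$ is $F(p)$ times its input. Measuring the ancillas then gives 0 with probability $|F(p)|^2$, and in that event the stock is intact.

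Amplitudes can be averaged [9]. Given weights $\pi_i$ that sum to 1, prepare $\sum_i\sqrt{\pi_i}|i\rangle$, run circuit $i$ controlled on $i$, and undo the preparation. The resulting amplitude is $\sum_i\pi_iF_i(p)$.

**Lemma 5.** *Let $\deg F\le k$, and let $w>0$ satisfy $w\ge(k+1)^{3K}\|F\|_\Delta$. There is a circuit with $2k$ calls and a stock of size $k$ whose amplitude is $F(p)/w$.*

*Proof.* Consider one term $\langle u,R_{\sqrt p}^{\otimes j}v\rangle$ from Lemma 4. For a word $\omega$, write $e_\omega=e_{\omega_1}\otimes\dots\otimes e_{\omega_j}$, and let $\bar\omega$ be $\omega$ in sorted order. There is a unitary $Q$, using no calls, with
$$Q\,|\omega\rangle e_{\bar\omega}=|0\rangle e_\omega\quad\text{for all }\omega .$$
It permutes the $j$ registers as directed by the ancilla $\omega$. It then subtracts their values, labelled modulo $K$, from the ancilla.

Take from the stock the sorted word of the type on which $u$ and $v$ are supported. Prepare $v$ in the ancilla and apply $Q$, which gives $|0\rangle\sum_\omega v_\omega e_\omega$.

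Next apply $U(2|0\rangle\langle0|-I)U^{-1}$ to each of the $j$ registers. This operator preserves the span of the $e_x$ and acts there as $R_{\sqrt p}$. Apply $Q^{-1}$, and then the inverse of a preparation of $u$ on the ancilla.

Only words of the original type contribute to the outcome 0. So the amplitude is $\langle u,R_{\sqrt p}^{\otimes j}v\rangle$.

Average these circuits with weights $s_i/w$, giving any remaining weight to a circuit of amplitude 0. Controlled swaps let all of them share the same $2k$ calls. ∎

*Proof of Lemma 3.* Choose $\lambda'$ with $\lambda<\lambda'<\Lambda(p_0,E)$, and $\eta\in(0,1)$ with $(1+4\eta)\lambda\le\lambda'$. By (1), there are $f\in\mathcal F_d$ and $0<\alpha<\alpha'<f(p_0)$ with
$$2\|f\|_E^\alpha\le e^{-\lambda'd}.\tag2$$
Choose $\rho$ so that $f>\alpha'$ at all points of $\Delta$ within distance $4\rho$ of $p_0$.

*Two polynomials.* Let $n$ be a large integer and $\ell=\lceil\eta n\rceil$. Define the binomial tail
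$$\beta(y)=\sum_{i\ge\alpha n}\binom niy^i(1-y)^{n-i}.$$
Let $b(q)$ be the probability that the frequency vector of $\ell$ draws from $q$ is within $3\rho$ of $p_0$. This is a polynomial of degree at most $\ell$. By Hoeffding's inequality there is a $\kappa>0$ such that, for all large $n$:

- $1-\beta(y)\le e^{-\kappa n}$ for $y\in[\alpha',1]$;
- $b(q)\ge1-e^{-\kappa n}$ if $|q-p_0|\le2\rho$;
- $b(q)\le e^{-\kappa n}$ if $|q-p_0|\ge4\rho$.

*Smoothing.* With probability $t$, replace the value of the source by a uniform one, keeping the old value and the coins as garbage. At the price of one call, this gives a source for $\tilde p=(1-t)p+t\mathbf 1/K$. Define $\tilde f$ by $\tilde f(\tilde p)=f(p)$. It has degree at most $d$, and it tends to $f$ uniformly on $\Delta$ as $t\to0$.

Pick $\gamma\in(0,\kappa/4]$ with $(1+2\gamma)\alpha'\le1$. Then fix $t>0$ small enough that:

- $|\tilde p-p|\le\rho$ for all $p$;
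- $-\gamma\le\tilde f\le1+\gamma$ on $\Delta$;
- $\tilde f\ge\alpha'$ within distance $4\rho$ of $p_0$.

*The difference is small.* Put $G=b\cdot(\beta\circ\tilde f-1)$, which has degree at most $k=nd+\ell$. For $y\in[-\gamma,1+\gamma]$, let $y'=|y|/(|y|+|1-y|)$. Taking absolute values term by term gives
$$|1-\beta(y)|\le(1+2\gamma)^n(1-\beta(y')),$$
and $y\ge\alpha'$ implies $y'\ge\alpha'$. Use the bound on $1-\beta$ within distance $4\rho$ of $p_0$, and the bound on $b$ elsewhere. This gives
$$\|G\|_\Delta\le(1+2\gamma)^ne^{-\kappa n}\le e^{-\kappa n/2}.$$

*One block.* From here on use the smoothed source. Let $w=(k+1)^{3K}e^{-\kappa n/2}$, which tends to 0. Lemma 5 gives amplitude $G(\tilde p)/w$ with $2k$ calls.

Amplitude $b(\tilde p)$ takes $2\ell$ calls. Prepare $\ell$ outputs without measuring them, flip an ancilla if their frequency vector is farther than $3\rho$ from $p_0$, and undo the preparations.

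Average these two circuits with weights proportional to $w$ and 1. The resulting block has amplitude exactly
$$\frac{b(\tilde p)+G(\tilde p)}{1+w}=\frac{b(\tilde p)\,\beta(f(p))}{1+w}.\tag3$$
If $|p-p_0|\le\rho$, then (3) is $1-o(1)$. If $p\in E$, then (2) and the bound $\beta(y)\le2^ny^{\alpha n}$ on $[0,1]$ show that (3) is at most $e^{-\lambda'nd}$.

*The test.* Let $N=\lceil K^2/(\eta t)\rceil$, which does not depend on $\delta$, and let $n=\lceil L/(2N\lambda'd)\rceil$. Draw until a stock of size $k$ is complete. Then run the block up to $N$ times on this stock, and accept if every run gives the outcome 0.

Property 3 holds because $N$ is fixed. Property 2 holds because $e^{-2N\lambda'nd}\le\delta$.

Every $\tilde p_x$ is at least $t/K$, so the stock takes at most $kK^2/t\le2\eta Nnd$ calls on average. The blocks take at most $N(2nd+4\ell)$ calls. The total is at most $(1+3\eta)L/\lambda'+O(1)$, which is at most $L/\lambda$ for small $\delta$. ∎

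## 4 Estimating $\mu$

Theorem 2 needs bounds on $\Lambda_{\epsilon,c}$, its continuity, and a reduction to a fixed set of values. Two remarks will be used. First, $\Lambda_{\epsilon,c}$ is nondecreasing in $\epsilon$ and nonincreasing in $c$. Second, $\Lambda(p,E)=0$ when $p\in E$, because $y\ln(1/y)<\ln2$.

Define the *angle* between $q$ and $q'$ as the angle between the unit vectors $\sqrt q$ and $\sqrt{q'}$. The two-point inequality behind the next lemma is known [21].

**Lemma 6.** *Suppose a set of laws has pairwise angles at most $\theta<\pi/2$. Then some $m$ satisfies $|m-\mu_q|\le\sigma_q\tan\theta$ for every $q$ in the set.*

*Proof.* Let $a=\sqrt q$ and $a'=\sqrt{q'}$, and regard $X$ as a diagonal matrix. Then
$$(\mu_{q'}-\mu_q)\langle a,a'\rangle=\langle(X-\mu_q)a,a'\rangle-\langle a,(X-\mu_{q'})a'\rangle .$$
The vector $(X-\mu_q)a$ has length $\sigma_q$ and is orthogonal to $a$, and likewise for $q'$. Hence $|\mu_{q'}-\mu_q|\le(\sigma_q+\sigma_{q'})\tan\theta$. So the closed intervals $\mu_q\pm\sigma_q\tan\theta$ meet pairwise, and therefore have a common point. ∎

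**Lemma 7.** *$\Lambda_{\epsilon,c}\ge\arctan(\epsilon/c)$. For fixed $c$ there is a law $p$ on two values with $\Lambda^*(p)\le(1+o(1))\epsilon/c$ as $\epsilon\to0$.*

*Proof.* Let $2r=\arctan(\epsilon/c)$ and fix $p$. By Lemma 6 there is an $m$ such that every $q\in E_m$ is at angle greater than $r$ from $p$. With $\mathsf T_d$ the Chebyshev polynomial, put
$$g(q)=\sum_{s\in\{\pm1\}^K}\mathsf T_d\Big(\sum_xs_x\sqrt{p_xq_x}\big/\cos r\Big)^2 .$$
This is a polynomial of degree at most $d$ in $q$, and $g\le2^K$ on $E_m$.

The terms with $s$ constant on the support of $p$ are largest at $q=p$, where they equal $\mathsf T_d(1/\cos r)^2\ge e^{2rd}/4$. In the other terms, $|\sum_xs_x\sqrt{p_xq_x}|$ is bounded away from 1, so they are exponentially smaller. Thus $f=g/\|g\|_\Delta$ has $f(p)\to1$ as $d\to\infty$, and (1) gives $\Lambda(p,E_m)\ge2r$.

For the second claim, take values $1<b$ with $(b-1)^2=4bc^2$. Identify a law with the mass $y$ that it puts on $b$. By the arithmetic–geometric mean inequality, every law has $\sigma\le c\mu$, with equality at $y_0=1/(1+b)$. Let $p$ be the law $y_0$.

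Only answers $m$ that are correct for $p$ matter. For these, and for small $\epsilon$, we have $E_m=[0,1]\setminus[y_1,y_2]$, where $y_0\in[y_1,y_2]$ and
$$y_2-y_1\sim2(\epsilon/c)\sqrt{y_0(1-y_0)}.$$
The Bernstein–Walsh inequality gives $f(y_0)\le\|f\|_{E_m}e^{d\,\mathsf g(y_0)}$, where $\mathsf g$ is the Green function of the complement of $\overline{E_m}$ with pole at infinity. So $\Lambda(p,E_m)\le\mathsf g(y_0)$.

On the gap, $\mathsf g$ vanishes at both ends and has derivative
$$\frac{y^*-y}{\sqrt{y(1-y)(y-y_1)(y_2-y)}}$$
for some $y^*$ in the gap. Integrating from the end nearer to $y^*$ gives
$$\mathsf g(y_0)\le\frac{(y_2-y_1)/2}{\min_{[y_1,y_2]}\sqrt{y(1-y)}}\sim\frac\epsilon c .\qquad∎$$

**Lemma 8.** *$\Lambda_{\epsilon-2\eta,\,c+\eta}\ge\Lambda_{\epsilon+\eta,\,c}-o(1)$ as $\eta\downarrow0$.*

*Proof.* Write $E_m$ for the error sets with parameters $(\epsilon-2\eta,c+\eta)$, and $E'_m$ for those with parameters $(\epsilon+\eta,c)$. Take $\mathcal X$ and $p$ with $\sigma_p\le(c+\eta)\mu_p$, scaled so that $\mu_p=1$. For a law $q$, let $q'$ be its shift by $\eta/c$. Then $\sigma_{p'}\le c\mu_{p'}$.

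Let $\theta=\min(c,1)/20$. Enlarge $\mathcal X+\eta/c$ to a finite set $\mathcal X'\subset(0,\infty)$. Choose it to meet both $\nu[1+\theta,1+2\theta]$ and $\nu[1-2\theta,1-\theta]$, for every $\nu$ in the convex hull of $\mathcal X+\eta/c$.

Consider any $m$ with $\Lambda(p',E'_m)>0$ on $\mathcal X'$. It is correct for $p'$, so $m\ge1-\epsilon-\eta$. Let $q\in E_m$ be a law on $\mathcal X$. The mean $\nu$ of $q'$ satisfies
$$\nu>\frac m{1-\epsilon+2\eta}\qquad\text{or}\qquad\nu<\frac m{1+\epsilon-2\eta}+\frac\eta c .$$
Pick a point $\nu(1+v)\in\mathcal X'$ with $\theta\le|v|\le2\theta$, taking $v>0$ in the first case and $v<0$ in the second. Let $q_t$ put mass $t$ on this point and weight $1-t$ on $q'$. Its mean is $\nu(1+tv)$, and its relative variance is at most
$$(c+\eta)^2\,\frac{(1-t)(1+t/100)}{(1-t/10)^2}\le(c+\eta)^2(1-t/2).$$
So $q_t\in E'_m$ for all $t\in[t_0,1]$, where $t_0$ depends only on $\epsilon,c,\eta$ and tends to 0 with $\eta$.

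For $f\in\mathcal F_d$ on $\mathcal X'$, Chebyshev's growth bound in the variable $t$ gives
$$f(q')\le\|f\|_{E'_m}e^{d\xi},\qquad \xi=\operatorname{arcosh}\frac{1+t_0}{1-t_0}.$$
Using $q\mapsto f(q')$ in (1) shows that $\Lambda(p,E_m)\ge\Lambda(p',E'_m)-\xi$. Take the supremum over $m$, and then the infimum over $\mathcal X$ and $p$. ∎

**Lemma 9.** *Given $c>0$, $M\ge2$ and $\eta\in(0,1/2)$, there is a random map from $[0,\infty)$ to a finite subset of $(0,\infty)$ with the following property. Let $Z\ge0$ have relative standard deviation at most $c$, and let $Y$ be its image. Then $Y$ has relative standard deviation at most $c+\eta$. If $\mathbb EZ$ or $\mathbb EY$ lies in $[1/M,M]$, then $|\mathbb EY-\mathbb EZ|\le\eta\,\mathbb EZ$.*

*Proof.* Take $H$ large and $\theta$ small. Round $\min(Z,H)+\theta$ at random to a neighbouring point of the grid $\theta(1+\theta)^j$, preserving its mean.

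Let $m_i=\mathbb E\min(Z,H)^i$. The derivative of $\ln(m_2/m_1^2)$ in $H$ is $2\,\mathbb P(Z>H)(H/m_2-1/m_1)\ge0$. So truncation does not raise the relative variance, and neither does adding $\theta$. Rounding multiplies the second moment by at most $1+\theta^2$. This proves the first claim.

For $t\in(0,1]$, we have $\min(Z,H)\ge tZ-t^2Z^2/H$. If $\mathbb EZ\ge2M$, taking $t=2M/\mathbb EZ$ shows that $\mathbb EY>M$ for large $H$. So either hypothesis gives $\mathbb EZ\le2M$. Taking $t=1$ then gives
$$|\mathbb EY-\mathbb EZ|\le\theta+4(1+c^2)M^2/H\le\eta/(2M),$$
which proves the second claim. ∎

*Proof of Theorem 2.* For the lower bound, fix $\mathcal X$ and a small $\eta$. Rounding the output to a fine finite grid turns an $(\epsilon,\delta)$-ras into an $(\epsilon+\eta,\delta)$-ras with finitely many answers.

Its error sets are regular. To see this, suppose $c^2\mu_q^2-\sigma_q^2=0$. Then $q$ is not a point mass, so it lies inside a segment of $\Delta$ along which the mean varies. On this segment $c^2\mu^2-\sigma^2$ is strictly convex, so it is positive arbitrarily near $q$.

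Theorem 1(b) now applies to every $\mathcal X$ and $p$. It shows that the lower limit of the worst-case cost divided by $L$ is at least $1/\Lambda_{\epsilon+\eta,c}$.

For the upper bound, let $M=8/(1-\epsilon)$ and repeat the following round.

1. Let $s$ be the average of $\lceil4c^2/\eta\rceil$ draws. Start again if $s=0$.
2. Form $Y$ from $Z=X/s$ by Lemma 9. A call for $Y$ costs one call for $X$.
3. Run the algorithm of Theorem 1(a) on $Y$ with parameters $\epsilon-2\eta$, $c+\eta$ and $\delta/2$. It exists by Lemma 7.
4. If its answer $m$ lies in $[(1-\epsilon)/4,\,8]$, return $sm$.

If $m$ is correct for $Y$ and lies in this range, then $\mathbb EY\in[1/M,M]$. By Lemma 9, $sm$ is then within relative error $\epsilon$ of $\mu$.

By Chebyshev's inequality, $\mathbb EZ\in[2/3,2]$ with probability at least $1-\eta$. In that case every correct $m$ lies in the range. So a round returns with probability at least $1-\eta-\delta/2\ge1/2$, and the failure probability is at most $\delta$.

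The upper limit of the cost divided by $L$ is therefore at most $1/((1-\eta)\Lambda_{\epsilon-2\eta,c+\eta})$. Let $\eta\to0$ in both bounds and apply Lemma 8. The last sentence of the theorem is Lemma 7. ∎

## 5 Proof of Theorem 3

With a fixed budget there is no time to wait for a stock. Instead the garbage is kept on stacks that start empty. The height of a stack turns out to behave exactly like the degree of a spherical harmonic in $\mathbb R^4$, whatever the dimension of $\mathcal G$.

### 5.1 An ideal experiment

Let $D=4K$, $B\ge D$ and $\tau=(B+D)/r$. On $\mathbb R^D$ define
$$\phi(z)=\cos\Big(B\sqrt{|z|^2/r^2-1}\Big)\Big(\frac{\sin(|z|/r)}{|z|/r}\Big)^D .$$
By the Paley–Wiener theorem, its normalized Fourier transform $w$ is radial and supported in $|k|\le\tau$. Let $Z$ have density proportional to $\phi^2$.

Outside the ball of radius $r$ we have $\phi^2\le(r/|z|)^{2D}$, and the integral of this bound is the volume of that ball. On the ball of radius $r\sqrt{D/B}$ we have $\phi^2\ge e^{2B-3D}/4$. Hence
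$$\mathbb P(|Z|>r)\le4(B/D)^{D/2}e^{3D-2B}.\tag4$$

Split $\mathbb R^D$ into $K$ blocks $\mathbb R^4$. Fix a unit vector $e\in\mathbb R^4$ and put $\mathbf a=(\sqrt{p_x}\,e)_x$. Measuring the wave function $w(k)e^{\pm ik\cdot\mathbf a}$ in the Fourier basis gives $\pm\mathbf a+Z$. The vector $\hat a$ of its block lengths satisfies $|\hat a-\sqrt p\,|\le|Z|$.

Write $k_x=s_x\omega_x$ in polar coordinates. The Chebyshev polynomials of the second kind, $u_n(\omega\cdot e)$, are the orthonormal zonal harmonics on the unit sphere of $\mathbb R^4$. In this basis, multiplication by $\omega\cdot e$ is $(S+S^*)/2$, where $Su_n=u_{n+1}$. So the wave function is
$$e^{\pm i\tau H}\big(w\otimes u_0^{\otimes K}\big),\qquad H=\sum_x\frac{s_x}\tau\sqrt{p_x}\,\frac{S_x+S_x^*}2 .\tag5$$

Measuring the block lengths commutes with rotations of each block, so it preserves the degrees $(n_x)$. It can therefore be done by first measuring $(n_x)$, and then making a measurement on $s$ that depends only on $(n_x)$.

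### 5.2 Running it with a source

Keep a register for $s$, and for each $x$ a stack with state space $\bigoplus_n\mathcal G^{\otimes n}$. Identify $u_n$ with $g_x^{\otimes n}$, so that $S_x$ pushes $g_x$ onto stack $x$. The initial state in (5) has empty stacks, and the final measurement reads only $s$ and the heights. Neither needs a call. It remains to apply $e^{\pm i\tau H}$.

Add a work register $\mathbb C^{\mathcal X}\otimes\mathcal G$ and a flag with four values. Let $\mathcal O$ exchange $|1\rangle\zeta$ with $|2\rangle U\zeta$, and exchange the flags 3 and 4. This is a Hermitian unitary made by one two-way call.

Let $V_x$ pop the top of stack $x$ into the work register and set its value to $x$. It sends an empty stack to zero. Put $\kappa=s/\tau$, so that $|\kappa|\le1$, and define
$$\sqrt2\,J\xi=|1\rangle|0\rangle\xi+|2\rangle\sum_x\kappa_xV_x\xi+|3\rangle|0\rangle\Big(I-\sum_x\kappa_x^2V_x^*V_x\Big)^{1/2}\xi .$$
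The $V_x$ have orthogonal ranges, so $J$ is an isometry. It does not depend on $U$. Since $V_x^*(U|0\rangle\otimes\xi)=\sqrt{p_x}S_x\xi$, we get $J^*\mathcal OJ=H$.

Following [18], put $W=(2JJ^*-I)\mathcal O$. Then $\frac12(W+W^{-1})J=JH$. A controlled choice between $W$ and $W^{-1}$ costs one two-way call, as in [6].

**Fact 3** ([25]). *A vector of polynomials of degree at most $d$ that has norm 1 on the unit circle equals $\prod_{i=1}^d(I-\Pi_i+z\Pi_i)\,v$, for some orthogonal projections $\Pi_i$ and unit vector $v$.*

Let $d$ be even. Truncate the Fourier series of $\cos(\tau\cos\theta)$ and of $ie^{i\theta}\sin(\tau\cos\theta)$ to frequencies $|j|\le d$. Both series contain only even frequencies. Shifting the contour by $y=r^{1/3}$ shows that the truncation error is $O(y^{-1}e^{\tau\sinh y-dy})$. This is at most $e^{-2B}$ for some $d=(1+O(\sqrt r))\tau$.

Divide both truncations by $1+2e^{-2B}$. By the Fejér–Riesz theorem, a third component of the same form, of modulus $O(e^{-B})$, completes them to a unit vector. Multiply by $e^{id\theta}$ and apply Fact 3 with $z=e^{2i\theta}$. This vector, evaluated at $e^{i\theta}=W$, is thus produced by $d$ operations of the form $W^{-1}(I-\Pi_i)+W\Pi_i$.

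One more call removes the factor $W$ from the second component. Starting from $J\xi$, the result is within $O(e^{-B})$ in norm of
$$|0\rangle J\cos(\tau H)\xi+i|1\rangle J\sin(\tau H)\xi=\frac{|+\rangle Je^{i\tau H}\xi+|-\rangle Je^{-i\tau H}\xi}{\sqrt2}.$$
Measure the sign, undo $J$, and measure the block lengths. The failure probability is at most twice the bound (4), plus $O(e^{-2B})$. This is at most $\delta$ for some $B\ge D$ with $2B=L+O(K\ln(2+L/K))$. The algorithm makes $d+1$ calls, which proves the first claim.

For the mean, choose $r$ with $\tan(2\arcsin r)=1/n$. The laws $q$ with $|\hat a-\sqrt q\,|\le r$ have pairwise angles at most $2\arcsin r$. Return the number $m$ given by Lemma 6. ∎

With $n=c/\epsilon$ this is an $(\epsilon,\delta)$-ras. Apply the lower bound of Section 4 to the two-valued law of Lemma 7. It shows that neither leading constant in Theorem 3 can be lowered, even for $K=2$, when $\delta\to0$ first and the error tolerance then tends to 0.

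## 6 Summary

For a fixed problem on a finite set, with finitely many answers and regular error sets, the least expected number of quantum calls is asymptotically $\ln\delta^{-1}/\Lambda^*(p)$ whenever $\Lambda^*$ is positive on the promise set. This determines the best constant for a quantum $(\epsilon,\delta)$-ras of a nonnegative variable, for each fixed $\epsilon$ and $c$.

Three questions remain. No closed form is given for $\Lambda_{\epsilon,c}$ at fixed $\epsilon$. Neither the gate counts nor the lower order terms in Theorems 1 and 2 are estimated. With a fixed budget, the constant is found only for two-way calls in the limit of high precision.

## References

[1] J. Åberg. Catalytic coherence. *Phys. Rev. Lett.* 113:150402, 2014.

[2] A. Ambainis. Polynomial degree vs. quantum query complexity. *J. Comput. Syst. Sci.* 72, 2006.

[3] J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. *TQC*, 2021.

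[4] S. Arunachalam, J. Briët, and C. Palazuelos. Quantum query algorithms are completely bounded forms. *SIAM J. Comput.* 48, 2019.

[5] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48, 2001.

[6] D. Berry, D. Motlagh, G. Pantaleoni, and N. Wiebe. Doubling the efficiency of Hamiltonian simulation via generalized quantum signal processing. *Phys. Rev. A* 110, 2024.

[7] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.

[8] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.

[9] A. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Inf. Comput.* 12, 2012.

[10] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

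[11] Y. Hamoudi. Quantum sub-Gaussian mean estimator. arXiv:2108.12172, 2021.

[12] M. Huber. Improving Monte Carlo randomized approximation schemes. arXiv:1411.4074, 2014.

[13] M. Huber. An optimal $(\epsilon,\delta)$-approximation scheme for the mean of random variables with bounded relative variance. arXiv:1706.01478, 2017.

[14] H. Imai and M. Hayashi. Fourier analytic approach to phase estimation in quantum systems. *New J. Phys.* 11, 2009.

[15] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95:050501, 2005.

[16] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. arXiv:2208.07544, 2022.

[17] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384, 2020.

[18] G. H. Low and I. Chuang. Hamiltonian simulation by qubitization. *Quantum* 3:163, 2019.

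[19] N. Mande and R. de Wolf. Tight bounds for quantum phase estimation and related problems. arXiv:2305.04908, 2023.

[20] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A* 471, 2015.

[21] T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint, 2020.

[22] W. Pawłucki and W. Pleśniak. Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. *Math. Ann.* 275, 1986.

[23] W. Rudin. *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.

[24] S. Senge. LAIF: Autoresearch for the rest of us, Section 10.21.3. arXiv:2612.01141, 2026.

[25] P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[26] H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inform. Theory* 25, 1979.
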